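# HOW MUCH MUST POLICY OPTIMIZATION FORGET AT A RARE SWITCH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mirror-descent policy is a softmax of all its past critics. If it is updated only when a Gram determinant grows by a factor $\eta$, an outdated critic can steer it for a very long time. We determine how much of this past can be kept. Suppose that each switch multiplies the old logits by $\gamma=\eta^{-\kappa}$ and that the critic backs up the KL-penalized objective. Then the worst-case regret over $K$ episodes in linear MDPs is $K^{\max\{1/2,\,1-\kappa\}}$ up to logarithms, so $\sqrt K$ regret holds exactly when $\gamma\le\eta^{-1/2}$. If the penalty is left out of the backup, the regret is $K^{1-o(1)}$ for every $\gamma>0$. In particular, the $\sqrt K$ bound claimed for the algorithm OPORS is false. For all $\gamma$ up to the threshold, a variance-weighted version of our method attains the minimax regret $\tilde O(d\sqrt{H^3K})$ with $\tilde O(dH)$ switches.

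## 1 INTRODUCTION

Policy optimization in linear MDPs first reached $\sqrt K$ regret in Sherman et al. (2024). The best bound we know is $\tilde O(\sqrt{d^3H^4K}+\sqrt{dH^5K\log|\mathcal A|})$, due to Cassel & Rosenberg (2024). Both methods update the policy after every episode. Value-based methods need only $O(dH\log K)$ switches, because they can wait until the determinant of a Gram matrix has grown by a factor $\eta$ (Wang et al., 2021; He et al., 2023).

The manuscript *Provably Efficient Policy Optimization with Rare Policy Switches*, cited below as [OPORS], combines the two ideas. It takes one large mirror-descent step at each switch, so every past critic keeps the same weight in the policy. The early critics are the least accurate, however, and opportunities to correct them become exponentially rarer. This suggests the following question.

> **Q**: *How much of its previous policy can a rarely switching learner keep without losing $\sqrt K$ regret?*

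We study the update $\pi^{\rm new}\propto(\pi^{\rm old})^\gamma e^{\alpha Q}$, which interpolates between a full reset ($\gamma=0$) and OPORS ($\gamma=1$). The answer also depends on the backup. The *plain* backup of OPORS uses $\langle Q,\pi^{\rm new}\rangle$. The *charged* backup subtracts the KL penalty that the update incurred. With $\kappa=\log(1/\gamma)/\log\eta$, and with $d,H$ bounded by a large enough constant, the worst-case regret is as follows.

| Fraction kept | Plain backup | Charged backup |
|---|---|---|
| $0<\gamma\le\eta^{-1/2}$ | $K^{1-o(1)}$ | $\tilde\Theta(\sqrt K)$ |
| $\eta^{-1/2}<\gamma\le1$ | $K^{1-o(1)}$ | $\tilde\Theta(K^{1-\kappa})$ |

Our contributions are these.

- We find the exact regret exponent of the charged backup (Theorems 3.1 and 5.1).
- Up to the threshold, we obtain regret $\tilde O(d\sqrt{H^3K})$ for large $K$ with $\tilde O(dH)$ switches (Theorem 4.1). For fixed rewards, this improves the bound of Cassel & Rosenberg by a factor $\sqrt{dH}$ and matches the lower bound of Zhou et al. (2021).
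- We show that the plain backup tolerates no fixed $\gamma>0$ (Theorem 5.2). OPORS itself has regret $\Omega(K/\log K)$ on a tabular MDP with $d=H=|\mathcal A|=2$, which disproves Theorem 3.1 of [OPORS].

## 2 PRELIMINARIES

**Notations.** We write $\|v\|_M=\sqrt{v^\top Mv}$, and $[f]_{[a,b]}$ for $f$ clipped to $[a,b]$. The uniform distribution on actions is $u$, and $\mathcal N(\mathcal G,\omega)$ is the sup-norm covering number. We put $\iota=\log(3dHK)$ and $\bar\kappa=\min\{\kappa,1/2\}$. The parameters $\gamma$ and $\eta$ are fixed, and constants in $\lesssim$, $O$ and $\Omega$ may depend on them. The symbol $\tilde O$ also hides powers of $\iota$.

**Problem Formulation.** An episodic MDP has horizon $H$, a finite action set with $|\mathcal A|\ge2$, unknown transitions $P_h$, and unknown deterministic rewards $r_h\in[0,1]$. We write $P_hf$ and $\mathrm{Var}_hf$ for the conditional mean and variance of $f(s_{h+1})$. All functions indexed by step $H+1$ are zero.

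In episode $k$ the agent visits pairs $z_h^k=(s_h^k,a_h^k)$ and observes their rewards. It switches policy at episodes $1=k_1<k_2<\cdots$. *Epoch* $i$ consists of the episodes $k_i\le k<k_{i+1}$, in which it runs $\pi^i$. With the usual value functions,
$$\mathrm{Regret}(K)=\sum_i\ \sum_{k\in\text{epoch }i}\big(V_1^*-V_1^{\pi^i}\big)(s_1^k).$$
The upper bounds allow arbitrary initial states. The lower bounds use a fixed initial state, except for Theorem 5.1(b).

## 3 LINEAR FUNCTION APPROXIMATION

We use the model of Jin et al. (2020). The transition out of step $H$ affects no reward, so we leave it unrestricted.

**Assumption 1** (Linear MDP). *There is a known feature map with $\|\phi(s,a)\|_2\le1$ such that, on the states that can occur at step $h$:*

1. *$r_h=\langle\phi,\theta_h\rangle$ with $\|\theta_h\|_2\le\sqrt d$;*
2. *if $h<H$, then $P_h=\langle\phi,\mu_h\rangle$, where $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.*

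### 3.1 ALGORITHM: OPOF

Let $\phi_h^t=\phi(z_h^t)$. Given weights $\sigma_h^t$ and a regularizer $\lambda$, define
$$\Lambda_h^k=\lambda I+\sum_{t<k}\frac{\phi_h^t(\phi_h^t)^\top}{(\sigma_h^t)^2},\qquad \hat T_h^if=\phi^\top(\Lambda_h^{k_i})^{-1}\sum_{t<k_i}\frac{\phi_h^t\,\big(r_h(z_h^t)+f(s_{h+1}^t)\big)}{(\sigma_h^t)^2}.$$
The operator $\hat P_h^i$ is the same regression without the reward. We abbreviate $\|v\|_{i,h}=\|v\|_{(\Lambda_h^{k_i})^{-1}}$ and $x_h^k=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}$.

---

**Algorithm 1** Optimistic Policy Optimization with Forgetting (OPOF)

**Input:** $\alpha,\beta>0$, $\gamma\in(0,1]$, $\eta>1$. Set $\lambda=1$, $\sigma_h^k=1$, $\pi_h^0=u$ and $i=0$.

For $k=1,\dots,K$:

1. If $k=1$, or $\det\Lambda_h^k\ge\eta\det\Lambda_h^{k_i}$ for some $h$, increase $i$, set $k_i=k$, and for $h=H,\dots,1$:
   - $Q_h^i\leftarrow\big[\hat T_h^iV_{h+1}^i+\beta\|\phi\|_{i,h}\big]_{[0,H-h+1]}$;
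   - $\pi_h^i\propto(\pi_h^{i-1})^\gamma\exp(\alpha Q_h^i)$;
   - compute $V_h^i$ by (1).
2. Run $\pi^i$ for one episode.

---

**Policy Update.** At each state, $\pi_h^i$ is the maximizer in
$$V_h^i=\max_p\Big\{\langle Q_h^i,p\rangle-\frac\gamma\alpha\,\mathrm{KL}(p\|\pi_h^{i-1})-\frac{1-\gamma}\alpha\,\mathrm{KL}(p\|u)\Big\}.\tag{1}$$
This is the entropy-regularized natural policy gradient step (Cen et al., 2022).

**Value Function Estimation.** Equation (1) is the charged backup. The plain backup replaces it by $V_h^i=\langle Q_h^i,\pi_h^i\rangle$. Algorithm 1 with $\gamma=1$ and the plain backup is exactly OPORS.

### 3.2 REGRET ANALYSIS

**Theorem 3.1** (Regret of OPOF). *Suppose Assumption 1 holds and $\gamma<1$. Let $\alpha\ge\sqrt K\log|\mathcal A|$ and $\beta=CdH\iota$, with $C=C(\gamma,\eta)$ large enough. Then Algorithm 1 makes $O(dH\iota)$ switches, and*
$$\mathbb E\,\mathrm{Regret}(K)\le\tilde O\big(d^{3\bar\kappa}H^2K^{1-\bar\kappa}\big).$$

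**Discussion of Theorem 3.1.** For $\gamma\le\eta^{-1/2}$ the bound is $\tilde O(\sqrt{d^3H^4K})$. It is smaller by $\sqrt{dH}$ than the bound claimed for OPORS, with the same trigger, regression and step size. Under determinant doubling, the policy may keep a fraction $1/\sqrt2$ of its logits. Section 5 shows that it may keep no more.

### 3.3 PROOF SKETCH

Put $\varepsilon=\alpha^{-1}\log|\mathcal A|$, which is at most $K^{-1/2}$ in the upper bounds. Define
$$W_i=\sum_{j\le i}\gamma^{i-j},\qquad S_h^i=\sum_{j\le i}\gamma^{i-j}Q_h^j,\qquad \xi_h^i=Q_h^i-r_h-P_hV_{h+1}^i.$$
Then $\pi_h^i\propto\exp(\alpha S_h^i)$. A bar denotes the average over $j\le i$ with weights $\gamma^{i-j}/W_i$. Thus $\bar Q_h^i=S_h^i/W_i$ and
$$\bar Q_h^i=r_h+P_h\bar V_{h+1}^i+\bar\xi_h^i.\tag{2}$$

The charged backup makes $\pi^i$ nearly optimal for the reward $r+\bar\xi^i$. This is a finite-horizon form of the known error-averaging property of KL regularization (Azar et al., 2012; Kozuno et al., 2019; Vieillard et al., 2020).

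**Lemma 3.2** (Averaging). *For any critics $Q_h^i$, backup (1) gives*
$$\max_a\bar Q_h^i-\varepsilon\le\bar V_h^i\le\langle\bar Q_h^i,\pi_h^i\rangle.$$
*If $\bar\xi_{h'}^i\ge-\varepsilon$ for all $h'\ge h$, then $\bar V_h^i\ge V_h^*-2H\varepsilon$. If this condition holds for $h=1$, then*
$$V_1^*-V_1^{\pi^i}\le2H\varepsilon+\mathbb E_{\pi^i}\sum_h\bar\xi_h^i(s_h,a_h).$$

It remains to control old bonuses. A bonus from $n$ switches ago has weight $\gamma^n$ and is at most about $\eta^{n/2}$ times the current bonus. The threshold is the point where these two factors balance.

**Lemma 3.3** (Old bonuses). *Let $\gamma<1$. For every episode $k$ in epoch $i$, every $h$ and every $v\in\mathbb R^d$,*
$$\sum_{j\le i}\gamma^{i-j}\min\{H,2\beta\|v\|_{j,h}\}\lesssim\iota H^{1-2\bar\kappa}\big(\beta\|v\|_{(\Lambda_h^k)^{-1}}\big)^{2\bar\kappa}+K^{-1/2}.$$

Forgetting also shrinks the class of value functions, since only the last $O(\iota)$ critics matter. This permits the smaller radius $\beta$.

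**Lemma 3.4** (Concentration). *Under the hypotheses of Theorem 3.1, with probability at least $1-1/K$, for all $i,h$ and all state-action pairs,*
$$\big|\hat T_h^iV_{h+1}^i-r_h-P_hV_{h+1}^i\big|\le\beta\|\phi\|_{i,h}.\tag{3}$$

The full proofs are in Appendices B and C.

## 4 VARIANCE-WEIGHTED FUNCTION APPROXIMATION

We next show that keeping the largest admissible fraction of the policy is compatible with the minimax rate. The monotone estimates, pessimistic critic and variance weights below are adapted from He et al. (2023) and Zhou & Gu (2022).

### 4.1 ALGORITHM: W-OPOF

W-OPOF has one more parameter, $D$. It is Algorithm 1 with $\lambda=H^{-2}$ and the following changes.

**Monotone Averages.** For $i\ge2$, replace $Q_h^i$ by $\min\{Q_h^i,\bar Q_h^{i-1}\}$ before updating the policy. Then $\bar Q_h^i\le\bar Q_h^{i-1}$.

**Weights.** At each switch, also compute
$$\underline V_h^i=\max_a\big[\hat T_h^i\underline V_{h+1}^i-D\|\phi\|_{i,h}\big]_{[0,H]},\qquad G_h^i=\max_a\bar Q_h^i-\underline V_h^i+4H\varepsilon.$$
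For $k$ in epoch $i$, set
$$(\sigma_h^k)^2=H+\max\Big\{0,\ \hat P_h^i\big((\underline V_{h+1}^i)^2\big)-\big[\hat P_h^i\underline V_{h+1}^i\big]_{[0,H]}^2+D\,\hat P_h^iG_{h+1}^i\Big\}+4D^2\|\phi\|_{i,h},\tag{4}$$
with the right side evaluated at $z_h^k$.

### 4.2 REGRET ANALYSIS

**Theorem 4.1** (Regret of W-OPOF). *Suppose Assumption 1 holds and $\gamma\le\eta^{-1/2}$. Let $\alpha\ge\sqrt K\log|\mathcal A|$, $\beta=C\sqrt{d\iota}$ and $D=Cd^3H^3\iota^2$, with $C=C(\gamma,\eta)$ large enough. Then W-OPOF makes $O(dH\iota)$ switches, and*
$$\mathbb E\,\mathrm{Regret}(K)\le\tilde O\big(d\sqrt{H^3K}+d^{15/2}H^8\big).$$

**Discussion of Theorem 4.1.** The leading term matches the $\Omega(d\sqrt{H^3K})$ lower bound of Zhou et al. (2021). To our knowledge, this is the first minimax regret bound in linear MDPs for a mirror-descent update that retains its previous policy. Greedy value iteration already attains this rate (He et al., 2023). Like OPORS, our method takes large steps and assumes fixed rewards, whereas Cassel & Rosenberg (2024) also handle adversarial rewards.

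### 4.3 PROOF SKETCH

Variance weights must be valid for all future regression targets. The targets $V^j$ need not be optimistic or monotone, because they include the KL charge. Their averages are nearly both, and each target is an extrapolation of two consecutive averages:
$$V_h^j=W_j\bar V_h^j-(W_j-1)\bar V_h^{j-1}.\tag{5}$$
Hence $G^i$ controls $|V^j-V^*|$ for every $j>i$, which leads to the next lemma.

**Lemma 4.2** (Weighted concentration). *Under the hypotheses of Theorem 4.1, with probability at least $1-1/K$, inequality (3) holds for all $i,h$, and so does*
$$\max\big\{|\hat P_h^if-P_hf|,\ |\hat T_h^if-r_h-P_hf|\big\}\le D\|\phi\|_{i,h}\tag{6}$$
*for $f\in\{\underline V_{h+1}^i,(\underline V_{h+1}^i)^2,G_{h+1}^i\}$.*

Appendix D proves this lemma and combines it with Lemmas 3.2 and 3.3 and a total variance bound.

## 5 LOWER BOUNDS

In this section, Algorithm 1 uses any $\alpha>0$ and any radius $1\le\beta\le K^{o(1)}$, and $K$ is large. Each instance has two actions and may depend on $K$ and on the parameters.

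**Theorem 5.1** (Too much memory). *The following hold for either backup.*

*(a) If $0<\kappa<1/2$, some linear bandit ($H=1$, $d=2$) has expected regret $\Omega\big(K^{1-\kappa}/(\beta\log K)\big)$.*

*(b) If $0<\kappa<1/2$, some tabular MDP with $H=1$, $d=2$ and a prescribed sequence of initial states has regret $\Omega(K^{1-\kappa})$.*

*(c) If $\kappa\ge0$, some tabular MDP with $H=d=2$ and a fixed initial state has regret $\Omega(K^{1-2\kappa}/\log K)$ with probability at least $1/2$.*

**Theorem 5.2** (The charge is necessary). *For every $\gamma\in(0,1]$, the plain backup has expected regret $K^{1-o(1)}$ on some linear MDP with $d\le4$, $H\le3$ and a fixed initial state. The same is true of the backup $V_h^i=\max_aQ_h^i$.*

**Discussion of Theorems 5.1 and 5.2.** The instance in part (c) meets every assumption of [OPORS], so the case $\kappa=0$ contradicts its Theorem 3.1. The error is in the proof of its Lemma 3.4. That proof replaces each epoch length by $K$ in front of a difference of two KL divergences, and the difference can be negative. Its experiments use a different, time-dependent step size, which our examples do not address.

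In the instance for Theorem 5.2, a rare observation briefly makes a bad action look attractive. The agent tries it and abandons it one switch later. The plain backup leaves this brief gain in the logits of the preceding step. The agent then takes a suboptimal route whose features are all well explored, so no switch occurs for $\Omega(K)$ episodes.

## 6 CONCLUSION

Under determinant-triggered switching, the update $\pi^{\rm new}\propto(\pi^{\rm old})^\gamma e^{\alpha Q}$ attains $\sqrt K$ regret when the critic pays the KL penalty and $\gamma^2\eta\le1$. Neither condition can be dropped, and together they permit the minimax rate.

One case is not fully settled. If the initial state is fixed *and* the last transition must also be linear, our results only place the exponent of the charged backup between $\max\{1/2,1-2\kappa\}$ and $\max\{1/2,1-\kappa\}$. Our proof of Theorem 5.2 for $\gamma<1$ also uses the unrestricted last step.

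# A ADDITIONAL RELATED WORKS

**Policy Optimization.** Zhong & Zhang (2023) update on an evenly spaced grid and obtain $K^{3/4}$ regret. Cassel & Rosenberg (2024) and Tan et al. (2025) refresh their bonuses or critics rarely, reset the actor completely at those times, and update it after every episode in between. For adversarial linear MDPs, Liu et al. (2026) and Kulkarni et al. (2026) obtain $\sqrt K$ regret with larger powers of $d$ and $H$.

**Regularized Dynamic Programming.** Vieillard et al. (2020) distinguish regularizing the evaluation step from regularizing only the policy step. Theorems 3.1 and 5.2 separate these two choices in regret. Kitamura et al. (2023) combine a regularized backup with variance weights, given a generative model. Li & Tsuchiya (2026) use regularized $Q$-functions in tabular adversarial MDPs. Shilova et al. (2025) also use the fact that entropy regularization lets one discard old critics.

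# B PROOF OF LEMMA 3.2

Let $F(S)(s)=\alpha^{-1}\log\langle u,e^{\alpha S(s,\cdot)}\rangle$, so that $\pi_h^i=u\exp\big(\alpha S_h^i-\alpha F(S_h^i)\big)$. By the Gibbs variational formula, the maximum in (1) is
$$V_h^i=\frac1\alpha\log\sum_a(\pi_h^{i-1})^\gamma u^{1-\gamma}e^{\alpha Q_h^i}=F(S_h^i)-\gamma F(S_h^{i-1}).\tag{7}$$
Since $F(0)=0$, the discounted sum telescopes to $W_i\bar V_h^i=F(S_h^i)$. With $\tau_i=1/(\alpha W_i)$, this says
$$\bar V_h^i=\max_p\big\{\langle\bar Q_h^i,p\rangle-\tau_i\,\mathrm{KL}(p\|u)\big\},\tag{8}$$
and the maximizer is $\pi_h^i$. The first claim follows because $0\le\tau_i\mathrm{KL}(p\|u)\le\varepsilon$.

If $\bar\xi_h^i\ge-\varepsilon$, then (2) gives $\bar V_h^i\ge\max_a(r_h+P_h\bar V_{h+1}^i)-2\varepsilon$. Backward induction proves the second claim.

Finally, unroll $\bar V_h^i\le\langle r_h+P_h\bar V_{h+1}^i+\bar\xi_h^i,\pi_h^i\rangle$. This yields $\bar V_1^i\le V_1^{\pi^i}+\mathbb E_{\pi^i}\sum_h\bar\xi_h^i$, and the third claim follows. ∎

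# C ANALYSIS FOR THEOREM 3.1

Two facts hold for both algorithms. First, $\prod_h\det\Lambda_h^k$ grows by a factor of at least $\eta$ between switches, so Lemma F.1 bounds their number by $O(dH\iota)$. Second, $-\varepsilon\le V_h^i\le H-h+1$, where the lower bound comes from taking $p=\pi_h^{i-1}$ in (1).

### C.1 PROOF OF LEMMA 3.3

By Lemma F.1, $\Lambda_h^k\preceq\eta\Lambda_h^{k_j}$ throughout epoch $j$. The last episode of the epoch adds at most $I$, so $\Lambda_h^{k_{j+1}}\preceq\eta\Lambda_h^{k_j}+I$. With $c=1/(\eta-1)$, this reads
$$\Lambda_h^{k_{j+1}}+cI\preceq\eta\,(\Lambda_h^{k_j}+cI).$$
Iterating and using $I\preceq\Lambda_h^{k_j}$, we obtain, for $k$ in epoch $i\ge j$,
$$\|v\|_{j,h}\lesssim\eta^{(i-j)/2}\,\|v\|_{(\Lambda_h^k)^{-1}}.\tag{9}$$

Now use $\min\{H,y\}\le H^{1-2\bar\kappa}y^{2\bar\kappa}$ and $\gamma\eta^{\bar\kappa}\le1$. Each summand in the lemma is then $\lesssim H^{1-2\bar\kappa}(\beta\|v\|_{(\Lambda_h^k)^{-1}})^{2\bar\kappa}$. We apply this to the latest $L$ terms. The remaining terms sum to at most $H\gamma^L/(1-\gamma)$, which is below $K^{-1/2}$ for some $L=O(\iota)$. ∎

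### C.2 PROOF OF LEMMA 3.4

Let $f$ be bounded, with $f=0$ if $h=H$. Then $r_h+P_hf=\langle\phi,w\rangle$ with $\|w\|_2\le(1+\|f\|_\infty)\sqrt d$. Define
$$Z_h^k(f)=\sum_{t<k}(\sigma_h^t)^{-2}\phi_h^t\big(f(s_{h+1}^t)-P_hf(z_h^t)\big).$$
The regression error equals $\phi^\top(\Lambda_h^{k_i})^{-1}(Z_h^{k_i}(f)-\lambda w)$. Hence
$$|\hat T_h^if-r_h-P_hf|\le\Big(\|Z_h^{k_i}(f)\|_{i,h}+(1+\|f\|_\infty)\sqrt{\lambda d}\Big)\|\phi\|_{i,h}.\tag{10}$$
The same bound holds for $|\hat P_h^if-P_hf|$.

The map $F$ is 1-Lipschitz in the sup norm. By (7), changing the latest $L$ critics by at most $\omega$ and replacing the others by zero changes $V_h^i$ by at most $2(\omega+H\gamma^L)/(1-\gamma)$. Every critic lies in a class from Lemma F.2 with $R=2HK+\beta$.

Take $L=O(\iota)$ and $\omega$ of order $1/K$. Then all possible $V_h^i$ lie in a fixed class $\mathcal V$ with
$$\log\mathcal N(\mathcal V,1/K)\lesssim d^2\iota\,(\iota+\log\beta).$$
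Apply Lemma F.3 with $\delta=1/(HK)$ at each step. The bracket in (10) is then $\lesssim dH\sqrt{\iota(\iota+\log\beta)}$, which is at most $\beta$ when $C$ is large. ∎

### C.3 PROOF OF THEOREM 3.1

Suppose (3) has held at every switch up to episode $k$. This event is determined before the episode starts. Since $r_h+P_hV_{h+1}^j\in[-\varepsilon,H-h+1]$, the clipped critic satisfies
$$0\le\xi_h^j\le\min\{H,2\beta\|\phi\|_{j,h}\}+\varepsilon.\tag{11}$$
The failure event contributes at most $H$ to the expected regret. Lemmas 3.2 and 3.3 therefore give
$$\mathbb E\,\mathrm{Regret}(K)\lesssim\iota H^{1-2\bar\kappa}\beta^{2\bar\kappa}\,\mathbb E\sum_{k,h}(x_h^k)^{2\bar\kappa}+H\sqrt K.$$
By Hölder's inequality and Lemma F.1, $\sum_k(x_h^k)^{2\bar\kappa}\lesssim K^{1-\bar\kappa}(d\iota)^{\bar\kappa}$. Substituting $\beta$ completes the proof. ∎

# D ANALYSIS FOR THEOREM 4.1

For $k$ in epoch $i$ we have $x_h^k\le\|\phi_h^k\|_{i,h}\le\sqrt\eta\,x_h^k$ and $x_h^k\le H$. Thus (4) implies
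$$\frac{x_h^k}{(\sigma_h^k)^2}\le\frac1{4D^2},\qquad\Big(\frac{x_h^k}{\sigma_h^k}\Big)^2\le\frac1D.\tag{12}$$
Consequently $\Lambda_h^{k_{j+1}}\preceq(1+1/D)\,\eta\,\Lambda_h^{k_j}$. There are at most $D$ switches, so (9) and Lemma 3.3 also hold for W-OPOF.

### D.1 CONCENTRATION

**Lemma D.1.** *Let $\mathcal G$ be a fixed class of functions bounded by $5H^2$. Let $\nu\ge1/D$ and $y\ge\log\mathcal N(\mathcal G,1/(DK))+d\iota$. With probability at least $1-1/(3K)$,*
$$\|Z_h^k(f)\|_{(\Lambda_h^k)^{-1}}\lesssim\nu\sqrt y+H^2y/D^2+1$$
*for all $k$, all $h<H$, and all $f\in\mathcal G$ that satisfy $\mathrm{Var}_hf(z_h^t)\le\nu^2(\sigma_h^t)^2$ for every $t<k$.*

*Proof.* Replace $f$ by its nearest point in the cover. By (12) the norm changes by at most 1, and the variance condition holds with $2\nu$ in place of $\nu$.

Take a $1/(2\sqrt K)$-net of the Euclidean ball of radius $H$, with $e^{O(d\iota)}$ points. Since $H^{-2}I\preceq\Lambda_h^k\preceq KI$, every vector $Z$ has a net point $v$ with $\|v\|_{\Lambda_h^k}\le2$ and $\langle v,Z\rangle\ge\frac12\|Z\|_{(\Lambda_h^k)^{-1}}$.

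For fixed $h$, $v$ and $f$, consider the martingale differences
$$\frac{\langle v,\phi_h^t\rangle}{(\sigma_h^t)^2}\big(f(s_{h+1}^t)-P_hf(z_h^t)\big)\,\mathbf 1\big\{\|v\|_{\Lambda_h^{t+1}}\le2,\ \mathrm{Var}_hf(z_h^t)\le4\nu^2(\sigma_h^t)^2\big\}.$$
The indicator is determined before $s_{h+1}^t$ is drawn. The conditional variances sum to at most $16\nu^2$, and (12) bounds each difference by $5H^2/D^2$. Apply Lemma F.4 and a union bound over $(h,v,f)$. For the $v$ and $f$ selected above, all indicators with $t<k$ equal one, which proves the claim. ∎

### D.2 PROOF OF LEMMA 4.2

**Covering.** Minima and averages do not increase sup-norm distances. By (7), each of $V^i$, $\underline V^i$, $(\underline V^i)^2$ and $G^i$ is an $O(H)$-Lipschitz function of $O(dH\iota)$ members of the classes in Lemma F.2, with $R$ polynomial in $D,H,K$. These functions and the differences $V^i-V^*$ therefore lie in a fixed class for which Lemma D.1 allows
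$$y=\ell:=O\big(d^3H\iota(\iota+\log D)\big).$$
Taking $C$ large makes $D/(H^2\ell)$ exceed any prescribed constant.

Apply Lemma D.1 three times:

1. to this class with $\nu=5H^2$;
2. to this class with $\nu=\ell^{-1/2}$;
3. to $\{V_h^*\}_h$ with $\nu=1$ and $y=O(d\iota)$.

We work on the intersection of the three events. The first variance condition always holds, so (10) gives (6). Backward induction then gives $\underline V_h^i\le V_h^*$.

**Optimism.** We claim that if (3) holds at step $h$ for switches $1,\dots,i$, then
$$\bar\xi_h^i\ge-(\tau_1-\tau_i)\log|\mathcal A|\ge-\varepsilon.\tag{13}$$
We induct on $i$ at a fixed state-action pair. If the minimum with $\bar Q_h^{i-1}$ is not used there, then $\xi_h^i\ge0$, and averaging preserves the claim. Otherwise $\bar Q_h^i=\bar Q_h^{i-1}$ at that pair. Equation (8) and $\bar Q_{h+1}^i\le\bar Q_{h+1}^{i-1}$ give
$$\bar V_{h+1}^i\le\bar V_{h+1}^{i-1}+(\tau_{i-1}-\tau_i)\log|\mathcal A|,$$
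and the claim follows from (2).

**Validity of the weights.** We prove (3) at switch $j$ and step $h$, assuming it at all earlier switches and at the later steps of switch $j$. The case $h=H$ is immediate from (10).

Let $h<H$, and suppress the subscript $h+1$. By (13) and Lemma 3.2, for $i\le i'\le j$,
$$V^*-2H\varepsilon\le\bar V^{i'}\le\max_a\bar Q^{i'}\le\max_a\bar Q^i.$$
Therefore $|\bar V^{i'}-V^*|\le G^i$ and $0\le V^*-\underline V^i\le G^i$. For $i<j$, equation (5) gives $|V^j-V^*|\le2G^i/(1-\gamma)$. Since also $|V^j-V^*|\le2H$, we obtain
$$\mathrm{Var}_h(V^j-V^*)\le\frac{4H}{1-\gamma}P_hG^i,\qquad\big|\mathrm{Var}_hV^*-\mathrm{Var}_h\underline V^i\big|\le2HP_hG^i.\tag{14}$$

By (6), the second argument of the maximum in (4) is within $4D^2\|\phi\|_{i,h}$ of $\mathrm{Var}_h\underline V^i+DP_hG^i$. Hence, for $t$ in epoch $i$,
$$0\le(\sigma_h^t)^2-H-\big(\mathrm{Var}_h\underline V^i+DP_hG^i\big)(z_h^t)\le8D^2\|\phi_h^t\|_{i,h}.\tag{15}$$
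Combining (14) and (15), for every $t<k_j$,
$$\mathrm{Var}_hV^*(z_h^t)\le(\sigma_h^t)^2,\qquad\mathrm{Var}_h(V^j-V^*)(z_h^t)\le(\sigma_h^t)^2/\ell.$$
The second and third applications of Lemma D.1 now give $\|Z_h^{k_j}(V^j)\|_{j,h}\lesssim\sqrt{d\iota}$. Then (10) yields (3), which closes the induction. ∎

### D.3 PROOF OF THEOREM 4.1

Let $\chi_k$ indicate that (3) and (6) have held at every switch up to episode $k$. It is determined before that episode. When $\chi_k=1$, we may use (13), (15), the second inequality in (14) and the upper bound in (11). Put
$$X=\mathbb E\sum_{k,h}\chi_kx_h^k,\qquad Y=\mathbb E\sum_{k,h}\chi_k(\sigma_h^k)^2.$$
Since $\bar\kappa=1/2$, Lemma 3.3 gives $\bar\xi_h^i(z_h^k)\lesssim\iota\beta x_h^k+K^{-1/2}$. Lemma 3.2 then yields the first bound below. The second follows from the Cauchy–Schwarz inequality, (12) and Lemma F.1:
$$\mathbb E\,\mathrm{Regret}(K)\lesssim\iota\beta X+H\sqrt K,\qquad X^2\lesssim dH\iota\,Y.\tag{16}$$

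We now bound $Y$. By (14) and (15),
$$(\sigma_h^k)^2\lesssim H+\big(\mathrm{Var}_hV_{h+1}^*+DP_hG_{h+1}^i\big)(z_h^k)+D^2x_h^k.$$
For every policy, the inequality $V_h^*(s_h)\ge P_hV_{h+1}^*(s_h,a_h)$ and telescoping give
$$\mathbb E\sum_h\mathrm{Var}_hV_{h+1}^*\le\mathbb E\sum_h\big[(V_h^*)^2-(P_hV_{h+1}^*)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^*-P_hV_{h+1}^*\big]\le2H^2.$$

For the term involving $G$, Lemma 3.2 and (6) give $G_h^i\le\bar V_h^i-\underline V_h^i+5H\varepsilon$ and
$$\bar V_h^i-\underline V_h^i\le\big\langle P_h(\bar V_{h+1}^i-\underline V_{h+1}^i)+\bar\xi_h^i+2D\|\phi\|_{i,h},\ \pi_h^i\big\rangle.$$
Unrolling from each step and using $\beta\le D$, we find
$$\mathbb E\sum_{k,h}\chi_kP_hG_{h+1}^i(z_h^k)\lesssim\iota DHX+H^2\sqrt K.$$
Thus $Y\lesssim H^2K+\iota D^2HX+D^2H^2$. Solving the second inequality in (16) gives
$$X\lesssim\sqrt{dH^3K\iota}+dH^2D^2\iota^2.$$
The first inequality in (16) completes the proof. ∎

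# E ANALYSIS FOR THEOREMS 5.1 AND 5.2

We use two kinds of states. At $y_m$, for $m\ge1$, both actions have feature $e_m$. At $y_0$, action $a_m$ has feature $e_m$ for $m=1,2$.

Suppose a feature $e_m$ is orthogonal to all other features observed at a step, has been seen $n_m$ times there, and has a constant regression target $c\in[0,1]$. Its unclipped critic is then
$$\frac{c\,n_m}{1+n_m}+b_m\in[c,\,c+b_m],\qquad b_m=\frac\beta{\sqrt{1+n_m}}.\tag{17}$$

### E.1 PROOF OF THEOREM 5.1

Only the last step offers a choice in these instances, so the backup is irrelevant.

**Part (a).** Take one state with $\phi(a_1)=e_1$, $\phi(a_2)=\zeta e_2$ and $\theta=e_2$, where $0<\zeta\le1$. The rewards are $0$ and $\zeta$. We always have $Q^i(a_2)\le2\beta\zeta$, so $S^i(a_2)\le s:=2\beta\zeta/(1-\gamma)$. If $\alpha s\le1$, then $a_1$ always has probability at least $1/(1+e)$. Hence
$$\alpha s\le1\quad\Longrightarrow\quad\mathrm{Regret}(K)\ge\zeta K/4.\tag{18}$$

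Choose $\zeta$ so that $s=K^{-\kappa}/(1+2\log K)$. By (18), we may assume $\alpha s>1$. Until $a_2$ is played, $\det\Lambda^k=k$, so $\eta^{i-1}\le K$ and
$$S^i(a_1)\ge\gamma^{i-1}Q^1(a_1)\ge K^{-\kappa}.$$
The logit of $a_1$ then leads by at least $2\log K$, so $\pi^i(a_2)\le K^{-2}$. With probability at least $1-1/K$, action $a_2$ is never played, and the regret is at least $\zeta K/2$.

**Part (b).** Give $e_1$ reward $0$ and $e_2$ reward $\zeta=\gamma(1-\gamma)K^{-\kappa}/2$. Let $m=\lfloor K/(8\eta)\rfloor$. Start the first $m$ episodes at $y_2$. Then start at $y_1$ until the first switch $I$ with $n_1\ge m$, and at $y_0$ from then on. This sequence is deterministic, and $k_I\le K/2$.

Let $J$ be the last switch with $n_1=0$. Between consecutive switches from $J+1$ to $I$, the quantity $1+n_1$ grows by a factor of at least $\eta$. Thus $\eta^{I-J-1}\le K$, and
$$S^I(y_0,a_1)\ge\gamma^{I-J}\ge\gamma K^{-\kappa}.$$
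By (17) and Lemma 3.3 applied at episode $m+1$,
$$S^I(y_0,a_2)\le\frac{\zeta+\beta/\sqrt m}{1-\gamma}+o(1)\,\gamma^{I-J}<S^I(y_0,a_1).$$
Each episode of epoch $I$ therefore costs at least $\zeta/2$. Both counts are at least $m$, so this epoch lasts $\Omega(K)$ episodes.

**Part (c).** Every episode starts at $y_1$ and receives reward $0$ at step 1. Every transition leads to $y_0$ with probability $1/10$ and to $y_2$ otherwise. At step 2, feature $e_1$ has reward $0$ and $e_2$ has reward $\zeta$.

We first count switches. We have $\det\Lambda_1^k=k$ and $\det\Lambda_2^k=(1+n_1)(1+n_2)$, where $n_1+n_2=k-1$. Each determinant divided by $k+1$ is nondecreasing in $k$. Hence $\det\Lambda_1^k\det\Lambda_2^k/(k+1)$ grows by a factor of at least $\eta$ between switches. It starts at $1/2$ and never exceeds $K^2/2$. There are therefore at most $N=1+2\log_\eta K$ switches.

The running frequency of visits to $y_0$ is a reverse martingale with mean $1/10$. By Doob's inequality, with probability at least $1/2$ it never exceeds $1/5$. On this event, $n_1\le(k-1)/5$ and $n_2\ge4(k-1)/5$ for all $k$. By (17), every switch satisfies
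$$Q_2^j(y_0,a_1)-Q_2^j(y_0,a_2)\ge\min\{1,b_1\}-\min\{1,b_2\}-\zeta\ge-\zeta.$$

Let $J$ be the first switch with $k_J\ge5\beta^2$. The trigger at step 1 ensures $k_J\le6\eta\beta^2$. At this switch, $(6\eta)^{-1/2}\le b_2\le1/2$ and $b_1\ge\sqrt2\,b_2$. The difference above is then at least $c-\zeta$, where $c=(\sqrt2-1)/\sqrt{6\eta}$. For all $i\ge J$, it follows that
$$S_2^i(y_0,a_1)-S_2^i(y_0,a_2)\ge c\gamma^{N-1}-N\zeta=cK^{-2\kappa}-N\zeta.$$
Take $\zeta=cK^{-2\kappa}/N$. From episode $k_J=o(K)$ onward, the wrong action has probability at least $1/2$ at $y_0$, so each episode costs at least $\zeta/20$. ∎

### E.2 PROOF OF THEOREM 5.2

The case $\gamma=1$ is Theorem 5.1(c), so let $\gamma<1$. Define
$$\rho=\frac1{\beta\log K},\qquad q_0=\frac{\sqrt{1+\rho^2}}4,\qquad q_1=\frac\rho{8\beta}+\frac{\sqrt{1+\rho^2/2}}4,\qquad g=q_1-q_0.$$
Then $\rho/(8\beta)-\rho^2/16\le g\le\rho/(8\beta)$, so $g=o(1)$ and $g=K^{-o(1)}$.

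If $\alpha g\le\log^2K$, apply (18) with $\zeta=\min\{1,(1-\gamma)/(2\alpha\beta)\}=K^{-o(1)}$. We may therefore assume $\alpha g>\log^2K$. Now an action that trails by $\Omega(g)$ in $\bar Q$ has probability at most $K^{-2}$.

**The instance.** Put $f=q_0+(1-\gamma)g/2$ and $\Delta=\gamma(1-\gamma)g/4$. Rewards at steps 1 and 2 are zero.

- At step 1, both actions have feature $e_1$. The next state is $y_3$ with probability $1/K$, and otherwise uniform on $\{y_0,y_1,y_2\}$.
- At step 2, feature $e_m$ leads deterministically to a state $o_m$.
- At step 3, $\theta_3=(f,f+\Delta,1,0)$. Both actions at $o_2$ have feature $e_2$, and both at $o_3$ have feature $e_3$. At $o_1$ there is a *safe* action with feature $e_1$ and a *lure* with feature $\psi=(e_4+\rho e_3)/(4\beta)$.

The lure pays $\rho/(4\beta)<f$. Choosing $a_1$ at $y_0$ therefore loses at least $\Delta$.

We work on the event that the following three conditions hold.

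1. State $y_3$ is visited exactly once, in an episode $t\in[K/(8\eta),K/(4\eta)]$.
2. For every $n\le K$, each of $y_1,y_2$ is visited $n/3\pm K^{2/3}$ times in the first $n$ episodes.
3. No action of probability at most $K^{-2}$ is ever taken at $o_1$.

The first has probability $\Omega(1)$, and the other two have probability $1-o(1)$. Let $I$ be the first switch after episode $t$. The trigger at step 1 gives $k_I\le\eta t+1\le K/3$.

**Before switch $I$.** As long as neither the lure nor $o_3$ has been observed, the critic of the lure is $q_0$. The critic of the safe action is at least $f$, by (17). By induction the lure is never taken, and $V_3^j(o_1)\ge f-K^{-2}$ for all $j<I$.

By episode $k_I$, features $e_1$ and $e_2$ have each been seen $\Omega(K)$ times at steps 2 and 3. By Lemma 3.3, their bonuses contribute at most $K^{-\Omega(1)}=o(g)$ to the averaged critics at switches $I$ and $I+1$.

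**Switch $I$.** The visit to $o_3$ has raised the third diagonal entry of $\Lambda_3$ to $2$ and the third regression coefficient to $1/2$. The critic of the lure is now $q_1$, and its averaged critic is
$$q_0+g/W_I\ge f+(1-\gamma)g/2.$$
The averaged critic of the safe action is at most $f+o(g)$. Hence the lure is taken at every visit to $o_1$ in epoch $I$, and
$$V_3^I(o_1)\ge q_1-K^{-2}\ge f+g/2.$$

**Switch $I+1$.** Let $v=\|\psi\|_{I,3}^2\ge1/(16\beta^2)$. Taking the lure $n$ times multiplies $\det\Lambda_3$ by $1+nv$. By condition 2, epoch $I$ therefore ends within $K^{3/4}$ episodes. Over this period, all counts of $e_1$ and $e_2$ change by a factor $1+o(1)$. Thus step 3 triggers the switch, with $1+nv\ge\eta-o(1)$.

By the Sherman–Morrison formula, the new bonus of the lure is
$$\beta\sqrt{v/(1+nv)}\le\eta^{-1/2}/4+o(1).$$
The same formula shows that its regression estimate lies between $\rho/(8\beta)$ and $\rho/(4\beta)$. Its averaged critic is therefore at most
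$$\tfrac14-\tfrac14(1-\gamma)(1-\eta^{-1/2})+o(1),$$
which is below $f$ by a constant. The safe action is restored, and $V_3^{I+1}(o_1)\ge f-K^{-2}$.

**The long epoch.** By (17), $Q_2^j(y_0,a_1)\ge V_3^j(o_1)$ for every $j$. Switch $I$ has weight $\gamma/W_{I+1}\ge\gamma(1-\gamma)$ in the current average. Hence
$$\bar Q_2^{I+1}(y_0,a_1)\ge f+2\Delta-o(g),\qquad\bar Q_2^{I+1}(y_0,a_2)\le f+\Delta+o(g).$$
Each episode of epoch $I+1$ therefore costs at least $\Delta/8$. This epoch starts before episode $K/2$. It observes only coordinates that already have count $\Omega(K)$, so it lasts $\Omega(K)$ episodes. The expected regret is $\Omega(\Delta K)=K^{1-o(1)}$.

The argument used only lower bounds on $V_3^j(o_1)\in[0,1]$, so it also applies to the backup $\max_aQ$. ∎

# F SUPPORTING LEMMAS

**Lemma F.1** (Abbasi-Yadkori et al., 2011, Lemmas 10–12). *If $A\succeq B\succ0$, then $A\preceq(\det A/\det B)\,B$. If $\Lambda^k=\lambda I+\sum_{t<k}v_tv_t^\top$ with $\|v_t\|_2\le1$, then*
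$$\sum_{k\le K}\min\big\{1,\|v_k\|_{(\Lambda^k)^{-1}}^2\big\}\le2\log\frac{\det\Lambda^{K+1}}{\det\Lambda^1}\le2d\log(1+K/\lambda).$$

**Lemma F.2** (after Jin et al., 2020, Lemma D.6). *For fixed $c>0$ and $R\ge1\ge\omega>0$, the class*
$$\big\{[\langle w,\phi\rangle\pm\|\phi\|_M]_{[0,c]}:\ \|w\|_2\le R,\ 0\preceq M\preceq R^2I\big\}$$
*has log covering number $O(d^2\log(2dR/\omega))$ at scale $\omega$.*

*Proof.* Cover $w$ and $M$ in Euclidean norm, and use $\big|\|\phi\|_M-\|\phi\|_{M'}\big|\le\|M-M'\|_F^{1/2}$. ∎

**Lemma F.3** (Jin et al., 2020, Lemma D.4). *Let $\lambda=1$ and $\sigma_h^t=1$. Fix $h$, $\omega>0$ and a class $\mathcal V$ of functions bounded by $H$ in absolute value. With probability at least $1-\delta$, for all $k$ and $V\in\mathcal V$,*
$$\|Z_h^k(V)\|_{(\Lambda_h^k)^{-1}}^2\le4H^2\Big[\frac d2\log(1+k)+\log\frac{\mathcal N(\mathcal V,\omega)}\delta\Big]+8k^2\omega^2.$$

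**Lemma F.4** (Freedman, 1975). *Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $v$ almost surely. Then with probability at least $1-e^{-y}$, every partial sum is at most $\sqrt{2vy}+2by$.*
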